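# A SHORT PROOF OF THE EXISTENCE OF A BAD LOCAL MINIMUM OF NEURAL NETWORKS WITH ANALYTIC ACTIVATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Anonymous (n.d.) states that 2-layer and 3-layer networks with general analytic activations have a bad local minimum for a set of data of positive measure. We give a short, self-contained proof that uses only linear algebra and calculus. We choose the residual of a network of width one by solving a linear system, and then duplicate all of its hidden neurons at once. The argument works at every depth $L$ with $N\ge 5L-3$ samples. For three layers, it weakens the assumption on the activation and lowers the required number of samples from 34 to 12.

## 1 INTRODUCTION

Neural networks are trained by local search, so a basic question about their loss is whether it has a *bad* local minimum, one that is not global. An example is most informative when it survives small changes of the data.

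For piecewise linear activations, such examples can be inherited from linear regression (Yun et al., 2019; He et al., 2020). Smooth activations need a different construction. Ding et al. (2022) obtain a set of data of positive measure for the 2-layer sigmoid network. Anonymous (n.d.), hereafter [A], extends this to general analytic activations, for two layers (Theorem 3 there) and three layers (Theorem 4 there). Table 1 compares these results with ours.

| Reference | Depth | Activation | Data |
|---|---|---|---|
| Ding et al. (2022) | $L$ | general smooth | zero measure |
| Ding et al. (2022) | 2 | sigmoid | positive measure |
| [A], Theorem 3 | 2 | Assumption 1 | $N\ge7$, positive measure |
| [A], Theorem 4 | 3 | a condition stronger than Assumption 2 | $N\ge34$, positive measure |
| Theorem 1 | 2 | Assumption 1 | $N\ge7$, open set |
| Theorem 2 | $L$ | Assumption 2 | $N\ge5L-3$, open set |

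Table 1: Bad local minima for smooth activations and $N$ samples.

The proof in [A] expands the Hessian of a narrow network by hand, using a family of 34 functions at depth three. It then adds neurons one at a time through an imported embedding theorem, and it checks its assumptions by differential Galois theory. None of these steps is needed here. Our contributions are the following.

- We treat narrow networks of all depths in one paragraph. If the residual is small, the Hessian is positive definite without any expansion.
- We widen a 2-layer network by one exact identity. For deep networks we use one observation: moving weight within a row of a weight matrix, with the row sum fixed, keeps the duplicated network at a critical point with the same loss.
- We obtain the linear independence needed at depth $L$ by rescaling. No assumption on compositions of the activation is required.

Section 2 credits the ideas we use, and Section 3 fixes notation. Section 4 proves the 2-layer theorem, and Section 5 the $L$-layer theorem. The appendix checks the assumptions for common activations.

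## 2 RELATED WORKS

### 2.1 Existence of a local minimum

Ding et al. (2022) fix the weights first and then choose labels so that the residual satisfies linear equations and inequalities. They compare losses by expanding the square around this residual. We use both ideas, as does [A], from which we take Assumption 1. Petzka & Sminchisescu (2021) construct bad local minima of deep sigmoid networks for particular data.

### 2.2 Embedding and splitting of neurons

Duplication of neurons as a source of local minima goes back to Fukumizu & Amari (2000). Zhang et al. (2021) show that it produces affine spaces of critical points in deep networks. Ding et al. (2026) classify the duplicated points for one hidden layer, and the passage from narrow to wide in our Theorem 1 is a case of this known phenomenon.

Up to a constant factor, our forms $Q_l$ are the *splitting matrices* of Liu et al. (2019). Expansion (4) is theirs, as is the observation that positive definiteness prevents improvement by local splitting. Lowering the loss with a negative share is due to Wu et al. (2020). Expansion (4) concerns only weight matrices of rank at most one, so we handle the other directions by a standard argument of Morse–Bott type. Everything we use from these works is proved below.

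## 3 NOTATION AND SETUP

Let $\sigma:\mathbb R\to\mathbb R$ be analytic and let $L\ge2$. The network with widths $d_0=1,d_1,\dots,d_{L-1},d_L=1$ and weights $W=(W_l,c_l)_{l=1}^L$ is
$$F_0=x,\qquad F_l=\sigma(W_lF_{l-1}+c_l)\quad(1\le l<L),\qquad F_W=W_LF_{L-1}+c_L .$$
For data $X,Y\in\mathbb R^N$, its loss is $\mathcal R(W)=\|F_W-Y\|^2$. Inside norms and inner products, a function of $x$ stands for its vector of values at $x_1,\dots,x_N$.

The *narrow* network has all widths equal to one. We write its weights as $\theta=(\theta_1,\dots,\theta_L)$ with $\theta_l=(w_l,b_l)$, and we identify a pair $\zeta=(u,v)$ with the map $\zeta(h)=uh+v$. Thus
$$h_0=x,\qquad z_l=\theta_l(h_{l-1}),\qquad h_l=\sigma(z_l),\qquad f_\theta=z_L .$$
Its residual is $r=f_\theta-Y$ and its loss is $\mathcal R_0(\theta)=\|r\|^2$. For $1\le l<L$, put
$$\delta_l=\frac{\partial z_L}{\partial h_l}=w_{l+1}\prod_{k=l+1}^{L-1}\sigma'(z_k)\,w_{k+1},\qquad Q_l(\zeta)=\big\langle r,\ \delta_l\,\sigma''(z_l)\,\zeta(h_{l-1})^2\big\rangle .$$
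Each $Q_l$ is a quadratic form on $\mathbb R^2$.

**Definition 1.** Let $\mathcal B_L(\theta)$ be the family of $5L-3$ functions of $x$ consisting of the $2L$ partial derivatives of $f_\theta$ with respect to $\theta$, together with
$$\delta_l\,\sigma''(z_l)\,h_{l-1}^k\qquad(1\le l<L,\ \ k=0,1,2).\tag{1}$$

- We call $\theta$ *regular* if $\mathcal B_L(\theta)$ is linearly independent.
- We call $\theta$ *stable* for $(X,Y)$ if $\nabla\mathcal R_0(\theta)=0$ and $\nabla^2\mathcal R_0(\theta),Q_1,\dots,Q_{L-1}$ are all positive definite.

Functions $g_1,\dots,g_m$ are linearly independent if and only if $\det[g_j(x_i)]\neq0$ for some points $x_1,\dots,x_m$. Indeed, both conditions say that the vectors $(g_1(x),\dots,g_m(x))$ span $\mathbb R^m$.

## 4 EXISTENCE OF A BAD LOCAL MINIMUM IN 2-LAYER NETWORKS

### 4.1 A local minimum in the narrow network

Both of our assumptions concern the identity
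$$q(x)\sigma''(x)+p(x)\sigma'(x)+\alpha\sigma(x)+\beta\equiv0,\tag{2}$$
where $p,q$ are real polynomials, $\deg q\le2$, and $\alpha,\beta\in\mathbb R$.

**Assumption 1.** If (2) holds with $\deg p\le1$, then $p,q,\alpha,\beta$ all vanish.

This is exactly Assumption 1 of [A]. For $L=2$ it says that $\theta=((1,0),(1,0))$ is regular, because
$$\mathcal B_2(\theta)=\{1,\ \sigma,\ \sigma',\ x\sigma',\ \sigma'',\ x\sigma'',\ x^2\sigma''\}.$$
The choice of data is the same at every depth, so we state it for all $L$.

**Proposition 1.** *Suppose a regular $\theta^0$ exists and $N\ge5L-3$. Then every $(X,Y)$ in some nonempty open subset of $\mathbb R^N\times\mathbb R^N$ has a stable point.*

*Proof.* Choose $X^0$ on which the members of $\mathcal B_L(\theta^0)$ give linearly independent vectors. We can then find $\rho\in\mathbb R^N$ having any prescribed inner products with them. Prescribe $0$ for the partial derivatives, and $1,0,1$ for the three functions (1) of each layer. Put $Y^0=f_{\theta^0}(X^0)-\varepsilon\rho$, so that $r=\varepsilon\rho$. At $\theta^0$ we get
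$$\nabla\mathcal R_0=0,\qquad Q_l(u,v)=\varepsilon(u^2+v^2),\qquad \nabla^2\mathcal R_0=2J^\top J+O(\varepsilon),$$
where the Jacobian $J=\partial_\theta f_\theta(X^0)$ has independent columns. Hence $\theta^0$ is stable for small $\varepsilon>0$. Fix such an $\varepsilon$. By the implicit function theorem, $\theta^0$ extends to a critical point that depends continuously on $(X,Y)$ near $(X^0,Y^0)$. Positive definiteness is an open condition, so this point remains stable. □

### 4.2 A bad local minimum in the wider networks

**Theorem 1** (Theorem 3 of [A]). *Let $\sigma$ satisfy Assumption 1 and let $N\ge7$. There is a nonempty open set of data, hence a set of positive measure, on which every network $1-d_1-1$ with $d_1\ge2$ has a bad local minimum.*

*Proof.* Take data and a stable $\theta$ from Proposition 1, and set
$$\Psi(u,v)=w_2\langle r,\sigma(ux+v)\rangle .$$
Since $\theta$ is critical, we have $\langle r,1\rangle=0$, $\Psi(\theta_1)=0$ and $\nabla\Psi(\theta_1)=0$. In particular, $\langle r,f_\theta\rangle=0$. The Hessian of $\Psi$ at $\theta_1$ is the positive definite form $Q_1$. Therefore $w_2\ne0$, and $\Psi>0$ on a punctured neighborhood of $\theta_1$.

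Write the output weights of the wide network as $w_2\lambda_i$, so that $F_W=c+w_2\sum_i\lambda_i\sigma(u_ix+v_i)$. Expanding the square gives
$$\mathcal R(W)-\mathcal R_0(\theta)=\|F_W-f_\theta\|^2+2\sum_i\lambda_i\Psi(u_i,v_i).\tag{3}$$
The right side vanishes at the point $c=b_2$, $\lambda_i=1/d_1$, $(u_i,v_i)=\theta_1$, and all its terms are nonnegative nearby. This point is therefore a local minimum.

Now pick $(u,v)$ with $\Psi(u,v)>0$. Two neurons can realize $F_W=f_\theta-tw_2\sigma(ux+v)$. For this network (3) equals $-2t\Psi(u,v)+O(t^2)$, which is negative for small $t>0$. So the local minimum is not global. □

## 5 EXISTENCE OF A BAD LOCAL MINIMUM IN $L$-LAYER NETWORKS

### 5.1 A local minimum in the narrow network

For deeper networks we drop the bound on the degree of $p$.

**Assumption 2.** If (2) holds, then $p,q,\alpha,\beta$ all vanish.

**Remark 1.** The hypothesis of Theorem 4 of [A] implies Assumption 2. That hypothesis includes Assumption 1, so $\sigma$ is nonconstant. It also requires (Claim 2 there) that $1,\ \sigma\circ\sigma,\ \sigma'\circ\sigma,\ \sigma''\circ\sigma$ be linearly independent over the field $\mathbb R(x,\sigma(x))$. Substituting $\sigma(x)$ for $x$ in (2) then gives $q\circ\sigma=p\circ\sigma=0$ and $\alpha=\beta=0$. Since $\sigma$ takes infinitely many values, $p=q=0$.

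**Lemma 1.** *Assumption 2, and hence Assumption 1, holds for Tanh, Sigmoid, SiLU, SoftPlus, GELU, Mish, and Swish with nonzero parameter.*

The theorems do not depend on this lemma, which is proved in Appendix A.

To apply Proposition 1 we need a regular point. The idea is to give each new layer a large weight. It then sees the earlier layers only on a tiny interval, where they behave like polynomials.

**Lemma 2.** *Under Assumption 2, a regular $\theta$ exists at every depth $L\ge2$.*

*Proof.* The case $L=2$ was noted in Section 4.1. Let $\theta$ be regular at depth $L$, and let $E$ be the span of $\mathcal B_L(\theta)$, of dimension $m=5L-3$. Replacing $\theta_L$ by any pair with $w_L\neq0$ only rescales the members of $\mathcal B_L(\theta)$, so it leaves $E$ unchanged. Append $\theta_{L+1}=(1,0)$ and write $z=z_L$. By the chain rule,
$$\operatorname{span}\mathcal B_{L+1}=\sigma'(z)E+\operatorname{span}\{1,\ \sigma(z),\ \sigma''(z),\ z\sigma''(z),\ z^2\sigma''(z)\}.$$
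It suffices to choose $\theta_L$ so that this space has dimension $m+5$.

Both $1$ and $h_{L-1}$ belong to $\mathcal B_L(\theta)$, so $h_{L-1}$ is nonconstant. Pick $a$ with $h_{L-1}'(a)\ne0$, and use $s=h_{L-1}(x)-h_{L-1}(a)$ as an analytic coordinate near $a$. Nonzero elements of $E$ have nonzero Taylor series in $s$. Gaussian elimination therefore gives a basis of $E$ of the form
$$g_j(s)=s^{n_j}+O(s^{n_j+1}),\qquad n_1<\dots<n_m .$$
Choose $\theta_L$ so that $z=s/\varepsilon$, and regard everything as a function of $z\in[-1,1]$. As $\varepsilon\to0$,
$$\varepsilon^{-n_j}g_j(\varepsilon z)\,\sigma'(z)\longrightarrow z^{n_j}\sigma'(z).$$
By Assumption 2 and analyticity, these $m$ limits and the five functions $1,\sigma,\sigma'',z\sigma'',z^2\sigma''$ are linearly independent on $[-1,1]$. So their determinant at some $m+5$ points is nonzero. By continuity, the corresponding determinant is nonzero for small $\varepsilon>0$. □

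### 5.2 A bad local minimum in the wider networks

**Proposition 2.** *Let $\theta$ be stable for $(X,Y)$, and let some hidden layer have width at least two. Define $\hat W$ by setting every entry of $W_l$ to $w_l/d_{l-1}$ and every entry of $c_l$ to $b_l$. Then $\hat W$ is a bad local minimum of $\mathcal R$.*

*Proof.* The weight space is the direct sum of two linear subspaces:

- $K$, where all biases are zero and every row of every $W_l$ sums to zero;
- $S$, where the biases are arbitrary and every row of every $W_l$ is constant.

**Step 1: every point of $\hat W+K$ is critical and has loss $\mathcal R_0(\theta)$.** At such a point the rows of $W_l$ sum to $w_l$. By induction on $l$, all neurons of layer $l$ have the same pre-activation $z_l$. Hence $F_W=f_\theta$, and the chain rule gives
$$\left(\frac{\partial F_W}{\partial (W_l)_{ij}},\ \frac{\partial F_W}{\partial (c_l)_i}\right)=(W_L\cdots W_{l+1})_i\ \prod_{k=l}^{L-1}\sigma'(z_k)\ \cdot\ (h_{l-1},\,1),$$
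where empty products equal $1$. The formula for $\partial f_\theta/\partial\theta_l$ is the same, with the constant $w_L\cdots w_{l+1}$ in front. This constant is nonzero, since it is a factor of $\delta_1$ and $Q_1\ne0$. So each partial derivative of $F_W$ is a constant multiple of a partial derivative of $f_\theta$, and is therefore orthogonal to $r$.

**Step 2: a second-order expansion.** Give the neurons of each layer real *shares* $\lambda_{l,i}$ with $\sum_i\lambda_{l,i}=1$. Given pairs $\theta_{l,i}=(w_{l,i},b_{l,i})$, set
$$(W_l)_{ij}=w_{l,i}\lambda_{l-1,j},\qquad (c_l)_i=b_{l,i}.$$
This network is the composition of the scalar maps $h\mapsto\sum_i\lambda_{l,i}\sigma(\theta_{l,i}(h))$ for $1\le l<L$, followed by $\theta_{L,1}$. Now take
$$\theta_{l,i}=\theta_l+t\xi_l+t\zeta_{l,i},\qquad\text{where }\ \sum_i\lambda_{l,i}\zeta_{l,i}=0 .$$
In particular, $\zeta_{L,1}=0$. Expand $\sigma$ around $(\theta_l+t\xi_l)(h)$. The terms linear in $\zeta$ cancel, so the $l$-th scalar map is
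$$\sigma\big((\theta_l+t\xi_l)(h)\big)+\frac{t^2}{2}\,\sigma''(\theta_l(h))\sum_i\lambda_{l,i}\,\zeta_{l,i}(h)^2+O(t^3),$$
locally uniformly in $h$. This is layer $l$ of the narrow network at $\theta+t\xi$, plus a correction of order $t^2$. Up to $O(t^3)$, each correction reaches the output multiplied by $\delta_l$, and changes the loss by the inner product of the result with $2r$. Thus
$$\mathcal R(W)=\mathcal R_0(\theta+t\xi)+t^2\sum_{l=1}^{L-1}\sum_i\lambda_{l,i}\,Q_l(\zeta_{l,i})+O(t^3).\tag{4}$$

**Step 3: $\hat W$ is a local minimum.** With $\lambda_{l,i}=1/d_l$, the paths of Step 2 include every line through $\hat W$ with direction in $S$: take $\xi_l$ to be the mean velocity of the pairs $\theta_{l,i}$. By (4) and stability, $\nabla^2\mathcal R(\hat W)$ is positive definite on $S$. By continuity, so is the Hessian at all nearby points. For small $U\in K$ and $V\in S$, Step 1 and Taylor's theorem at $\hat W+U$ give some $\tau\in(0,1)$ with
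$$\mathcal R(\hat W+U+V)=\mathcal R(\hat W)+\tfrac12\,\nabla^2\mathcal R(\hat W+U+\tau V)[V,V]\ \ge\ \mathcal R(\hat W).$$

**Step 4: $\hat W$ is not a global minimum.** In a hidden layer $l$ with $d_l\ge2$, use the shares $(2,-1,0,\dots,0)$, and take $\zeta_{l,1}=\eta$ and $\zeta_{l,2}=2\eta$ for some pair $\eta\ne0$. Let $\xi$ and all other $\zeta$ vanish. For small $t\ne0$, (4) gives
$$\mathcal R(W)=\mathcal R_0(\theta)-2t^2Q_l(\eta)+O(t^3)<\mathcal R(\hat W).\qquad\square$$

**Theorem 2.** *Let $\sigma$ satisfy Assumption 2, let $L\ge2$, and let $N\ge5L-3$. There is a nonempty open set of data, hence a set of positive measure, on which every network $1-d_1-\dots-d_{L-1}-1$ with $\max_l d_l\ge2$ has a bad local minimum.*

*Proof.* Lemma 2 gives a regular point. Proposition 1 gives an open set of data with stable points, and Proposition 2 turns each of these points into a bad local minimum. □

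By Remark 1, the case $L=3$ contains Theorem 4 of [A], which asserts the same conclusion for $N\ge34$ and $d_1,d_2\ge2$.

## 6 CONCLUSION AND FUTURE WORK

Both main theorems of [A] follow from choosing a small residual for a narrow network and duplicating its neurons. The same proof covers every depth, a case that [A] poses as a direction for future research. We have not determined whether Assumption 1 alone suffices at every depth, or whether the number of samples must grow with $L$.

## REFERENCES

[A] Anonymous. Existence of a bad local minimum of neural networks with general smooth activation functions. Manuscript under double-blind review, n.d.

Tian Ding, Dawei Li, and Ruoyu Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022.

Tian Ding, Dawei Li, and Ruoyu Sun. A geometric characterization of the stationary plateau for two-layer neural networks. *arXiv:2606.04327*, 2026.

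Kenji Fukumizu and Shun-ichi Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13(3):317–327, 2000.

Fengxiang He, Bohan Wang, and Dacheng Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. *arXiv:2003.12236*, 2020.

Qiang Liu, Lemeng Wu, and Dilin Wang. Splitting steepest descent for growing neural architectures. In *Advances in Neural Information Processing Systems*, 2019.

Henning Petzka and Cristian Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *Journal of Machine Learning Research*, 22(143):1–34, 2021.

Verner Vlačić and Helmut Bölcskei. Neural network identifiability for a family of sigmoidal nonlinearities. *arXiv:1906.06994*, 2019.

Lemeng Wu, Mao Ye, Qi Lei, Jason D. Lee, and Qiang Liu. Steepest descent neural architecture optimization: Escaping local optimum with signed neural splitting. *arXiv:2003.10392*, 2020.

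Chulhee Yun, Suvrit Sra, and Ali Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. In *International Conference on Learning Representations*, 2019.

Yaoyu Zhang, Zhongwang Zhang, Tao Luo, and Zhi-Qin John Xu. Embedding principle of loss landscape of deep neural networks. *arXiv:2105.14573*, 2021.

## A APPENDIX

### A.1 Proof of Lemma 1

For every listed activation except GELU, $g=\sigma'$ extends to a meromorphic function on $\mathbb C$ with infinitely many poles. The poles are the solutions of the following equations:

- $e^{2x}=-1$ for Tanh;
- $e^x=-1$ for Sigmoid, SiLU and SoftPlus;
- $e^{\gamma x}=-1$ for Swish, $\sigma(x)=x/(1+e^{-\gamma x})$ with $\gamma\neq0$;
- $e^x=-1\pm i$ for Mish, $\sigma(x)=x\,\frac{(1+e^x)^2-1}{(1+e^x)^2+1}$.

We argue from the poles, as is common in work on identifiability (e.g. Vlačić & Bölcskei, 2019). Differentiating (2) gives the meromorphic identity
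$$qg''+(q'+p)g'+(p'+\alpha)g=0.$$
At a pole of $g$ where $q$ does not vanish, the first term would have a pole of higher order than the others. So $q$ vanishes at infinitely many points, and $q=0$. The same reasoning then gives $p=0$, and $\alpha=\beta=0$ follows.

For GELU, $\sigma=x\Phi$, where $\Phi$ is the standard normal distribution function, with density $\varphi$. Identity (2) becomes
$$(p+\alpha x)\Phi+\big(xp+(2-x^2)q\big)\varphi+\beta=0 .$$
Letting $x\to-\infty$ gives $\beta=0$, and letting $x\to+\infty$ gives $p=-\alpha x$. What remains is $(2-x^2)q=\alpha x^2$. Setting $x=\sqrt2$ gives $\alpha=0$, and so $p=q=0$. □

**Remark 2.** GELU satisfies $x^2\sigma''=(2-x^2)(x\sigma'-\sigma)$. Substituting $\sigma(x)$ for $x$ shows that it violates Claim 2 of [A], although it is listed in Lemma 4 there. Assumption 2 is therefore strictly weaker than the 3-layer hypothesis of [A], and Theorem 2 supplies the GELU case.
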